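# The Query Complexity of Top-$k$ and Bregman Decoding Under Black-Box Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** In constrained generation, a black-box checker decides which tokens a language model may emit. Without truncation, one can sample exactly by checking tokens in a random order and stopping at the first acceptance. Top-$k$ decoding breaks this method, because a token's fate depends on which other tokens are allowed. We ask how many acceptances are needed to sample from the $\ell_0$-regularized Bregman decoders of Noarov et al. We determine the exact minimax error as the sparsity penalty tends to zero, for every budget and every $f$-divergence, over all adaptive algorithms. The answer is the same for every generator, primal or dual: it is the distance from the uniform law on $[0,1]$ to a class of Gamma mixtures. Total variation error $\varepsilon$ then costs $\Theta(\varepsilon^{-2})$ acceptances under a hard budget, but only $\Theta(\varepsilon^{-1})$ on average. With a single acceptance, the optimal error is $0.2823\ldots$, and for the KL decoder it is attained by clipping the noise in the Gumbel-max trick. For standard top-$k$ decoding, the necessary and sufficient hard budget is $\Theta(\min\{k,\varepsilon^{-2}\})$.

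## 1 Introduction

Top-$k$ decoding keeps the $k$ most probable tokens and renormalizes them. Noarov et al. [1] explained and generalized it by minimizing a Bregman divergence plus a penalty $\lambda\|\cdot\|_0$. They showed that the minimizer is supported on the most probable tokens and can be computed efficiently.

Their algorithms take the candidate tokens as given. In constrained generation the candidates must be discovered, and each call to a parser or verifier may be expensive. For untruncated sampling there is a simple remedy: add Gumbel noise to the logits, check tokens in order of perturbed score, and return the first allowed one. This is equivalent to the adaptive rejection sampler used by Lipkin et al. [2]. For a sparse decoder, the obvious method finds the entire support first. We ask how much of that work is necessary.

**A universal trade-off.** We give a sampler that computes neither the support nor the normalizing multiplier. Up to a rounding term, its error is bounded by the solution of a one-dimensional approximation problem in which the generator does not appear.

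**Exact optimality.** As $\lambda\to0$, no adaptive algorithm has smaller worst-case error, for any fixed generator. This includes the KL generator, although at $\lambda=0$ its decoder can be sampled exactly with one acceptance.

### 1.1 A roadmap of the results

Section 2 defines the model. Section 3.1 presents the sampler (Theorem 1), and Section 3.2 its optimality (Theorem 2). Section 3.3 gives rates and constants (Theorem 3), and a result for fixed $\lambda$ (Theorem 4). Section 4 treats $\alpha$-decoding and standard top-$k$ decoding. All proofs are in the appendices.

## 2 Masked sparse Bregman decoding

### 2.1 Bregman decoding preliminaries

Let $p$ lie in the simplex $\Delta_V$, with $p_1>\dots>p_V>0$. For a generator $\phi$, write
$$\mathrm D_\phi(x,y)=\sum_j\big[\phi(x_j)-\phi(y_j)-\phi'(y_j)(x_j-y_j)\big].$$
As in [1], $\mathrm{Div}(q,p)$ denotes $\mathrm D_\phi(q,p)$ for **primal decoding** and $\mathrm D_\phi(p,q)$ for **dual decoding**. A *mask* is a nonempty set $A\subseteq[V]$ of allowed tokens. For $\lambda>0$, the masked decoder is
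$$q^A\in\operatorname*{arg\,min}_{q\in\Delta_V,\ \operatorname{supp}q\subseteq A}\ \big\{\mathrm{Div}(q,p)+\lambda\|q\|_0\big\},\tag{1}$$
where we take the minimizer with the smallest support.

**Assumption.** In the primal case, $\phi$ is continuous and strictly convex on $[0,1]$ and is $C^1$ on $(0,1]$. In the dual case, $\phi$ is $C^1$ on $[0,1]$ and $C^2$ on $(0,1]$, and $y\phi''(y)$ increases strictly from the limit $0$ at $y=0$.

This covers the KL generator, the primal-valid generators of [1], and their dual-valid generators with $\phi'(0)$ finite. We normalize $\phi(0)=0$, and also $\phi'(0)=0$ in the dual case. We extend $\phi$ to $[0,\infty)$, preserving the assumption, so that $\phi'(y)\to\infty$ (primal) or $y\phi''(y)\to\infty$ (dual). A quadratic continuation always works.

**Resolution.** Put $\psi=\phi$ in the primal case and $\psi(y)=y\phi'(y)-\phi(y)$ in the dual case. Then $\psi$ is strictly convex, and there is a unique $\tau_0>0$ with
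$$\tau_0\psi'(\tau_0)-\psi(\tau_0)=\lambda .$$
The *resolution* is $\tau=\tau_0$ in the primal case and $\tau=\max\{\tau_0,\phi^{-1}(\lambda)\}$ in the dual case. It does not depend on $p$, $V$ or $A$, and it tends to zero with $\lambda$.

### 2.2 Lazy samplers

A *sampler* is a randomized algorithm that knows $p,\phi,\lambda$ and adaptively asks whether $j\in A$. It must output a token that it has found to be allowed. Let $P^A$ be its output law, and let $N$ be its number of *acceptances*, meaning distinct allowed tokens queried. For an integer $\ell\ge1$, we consider two budgets, each imposed on every mask:
$$N\le\ell\ \text{ a.s.}\quad\textbf{(hard budget)},\qquad\qquad \mathbb EN\le\ell\quad\textbf{(mean budget)}.$$

We count acceptances because finding even one allowed token can take $V$ queries. If tokens are allowed independently with probability $\rho$, the expected total number of queries is $\mathbb EN/\rho$.

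For a continuous convex $f:[0,\infty)\to\mathbb R$ with $f(1)=0$, let $\mathrm I_f$ denote the $f$-divergence. We use three standard properties [12]: joint convexity, data processing, and joint lower semicontinuity under weak convergence. For either budget, the minimax error is
$$\mathrm{Err}_f(\ell,\lambda)=\sup_{V,\,p}\ \inf_{\text{samplers}}\ \max_{A}\ \mathrm I_f(q^A\,\|\,P^A).$$

## 3 Optimal sampling of primal and dual Bregman decoders

Throughout, $U$ is uniform on $[0,1]$, and $\Gamma_1<\Gamma_2<\cdots$ are the points of a unit-rate Poisson process. A *design* is a random pair $(L,R)\in\{1,2,\dots\}\times(0,\infty)$ independent of this process. Inside a divergence, a random variable stands for its law.

### 3.1 The ticket sampler: Avoiding the search for $k^*$

Define the cost of giving mass $y\ge0$ to token $j$ by
$$c_j(y)=\phi(y)-\phi'(p_j)\,y\ \ \textbf{(primal)},\qquad
c_j(y)=\begin{cases}\psi(y)-p_j\phi'(y),&y\ge p_j,\\ \phi(p_j)\big[(1-y/p_j)^2-1\big],&y\le p_j\end{cases}\ \ \textbf{(dual)}.$$
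The quadratic branch removes the nonconvexity of the dual divergence without changing the decoder (Lemma A.1). Let $\tau_j$ minimize the average cost $(c_j(y)+\lambda)/y$. In the primal case, $\tau_j=\tau$ for every $j$.

**Algorithm (ticket sampler).**

1. Draw $(L,R)$ from the design.
2. Give each token $j$ the first $L$ points of an independent rate-$R$ Poisson process on $(0,\infty)$. A point $x$ is a *ticket* with price $c_j'(\max\{x,\tau_j\})$.
3. Examine the tickets by increasing price, querying their owners. Output the owner of the $L$-th ticket whose owner is allowed.

**Theorem 1 (Accuracy of the ticket sampler).** *The ticket sampler makes at most $L$ acceptances. For every $p$, $A$ and $\lambda>0$,*
$$\mathrm{TV}(q^A,P^A)\le \mathrm{TV}(U,\Gamma_L/R)+\tau .$$

The proof is in Appendix A. It lays out all the mass that allowed tokens could receive along one half-line, in order of price. Up to rounding, the decoder picks a uniform point in the first unit of this line, while the sampler picks the point $\Gamma_L/R$.

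### 3.2 Universality: Gamma mixtures are optimal

Call a design *admissible* if $L\le\ell$ almost surely (hard budget) or $\mathbb EL\le\ell$ (mean budget). Define
$$\delta_f(\ell)=\inf_{\text{admissible }(L,R)}\ \mathrm I_f\big(U\,\|\,\Gamma_L/R\big).$$

**Theorem 2 (Exact minimax error).** *For every primal or dual generator, every $f$, every $\ell$ and either budget,*
$$\lim_{\lambda\downarrow0}\mathrm{Err}_f(\ell,\lambda)=\delta_f(\ell).$$

The proof is in Appendices B and C. The lower bound uses a random mask whose density is log-uniform. Whatever the sampler asks and whenever it stops, its posterior on this density is asymptotically Gamma, with shape equal to its number of acceptances. The rank of its output within $A$ inherits that uncertainty.

### 3.3 Rates: Hard budgets versus mean budgets

**Theorem 3 (Rates and constants).**

1. *Under a hard budget, $\ \dfrac1{37\sqrt\ell}\le\delta_{\mathrm{TV}}(\ell)\le\dfrac1{\sqrt{2\pi\ell}}$.*
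2. *Under a mean budget, $\ \dfrac1{13\,\ell}\le\delta_{\mathrm{TV}}(\ell)\le\dfrac{112}{\ell}$.*
3. *Let $r_*\approx1.695$ solve $r^2e^{-r}=\ln r$. Then*
$$\delta_{\mathrm{TV}}(1)=1+e^{-r_*}-\frac{1+\ln r_*}{r_*}=0.2823\ldots,\qquad \delta_{\mathrm{KL}}(1)=1-\ln2 .$$
*These values are attained by $R=r_*$ and $R=2$, respectively.*

The mean budget gives a quadratic saving because high precision is needed only near the truncation boundary, where few samples land. For hard budgets we also determine the order of the cost at each fixed $\lambda$.

**Theorem 4 (Fixed penalty).** *For a primal decoder with $\tau\le1$ and for $\varepsilon\in(0,1)$, the least hard budget with $\mathrm{Err}_{\mathrm{TV}}\le\varepsilon$ is $\Theta(\min\{\tau^{-1},\varepsilon^{-2}\})$. The implied constants are absolute.*

Both theorems are proved in Appendix D.

## 4 Example: $\alpha$-decoding and standard top-$k$

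Let $\phi_\alpha(y)=y^\alpha/[\alpha(\alpha-1)]$ for $\alpha>0$, with $\phi_1(y)=y\ln y$. For $\alpha\lambda\le1$, the primal resolution is $\tau=(\alpha\lambda)^{1/\alpha}$. By Theorem 4, the required hard budget is $\Theta(\min\{(\alpha\lambda)^{-1/\alpha},\varepsilon^{-2}\})$.

For $\alpha=1$ and the design $(L,R)=(1,r)$, the ticket sampler returns
$$\operatorname*{arg\,max}_{j\in A}\ \Big\{\ln p_j+\min\Big(G_j,\ \ln\frac1{r\lambda}\Big)\Big\},\qquad G_j\ \text{i.i.d. standard Gumbel}.$$
With $r=r_*$, this *clipped Gumbel-max* rule is within $0.2824+\lambda$ of adaptive top-$k$ decoding in total variation, on every mask. As $\lambda\to0$, no random ranking of the vocabulary has a better worst case, even if it depends arbitrarily on $p$.

The lower bound also applies when $k$ is fixed in advance.

**Corollary 5 (Standard top-$k$).** *Let the target be $p$ conditioned on the $k$ most probable allowed tokens, or on $A$ if $|A|<k$. The least hard budget with worst-case total variation error at most $\varepsilon\in(0,1)$ is $\Theta(\min\{k,\varepsilon^{-2}\})$.*

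## 5 Related work

**Bregman decoding.** The decoders and their greedy property are due to [1]. Our rounding lemma uses the dual function from their proof of primal $k$-convexity. Replacing a fixed charge by the minimum average cost is the perspective relaxation of mixed-integer programming [8].

**Constrained sampling.** The closest work is [2], which samples the untruncated masked distribution exactly and uses further acceptances to estimate its normalizing constant. FlashSampling [4] combines the Gumbel-max trick with top-$k$ truncation and known masks. We know of no earlier query lower bound for truncated decoding under an unknown mask.

**Perturb-and-argmax representations.** Exact additive-noise representations have been ruled out in sufficiently high dimension for the log barrier [5], Tsallis entropies [6] and entmax [7]. The last paper also proves an error of at least $1/64$ for sparsemax. Those results concern convex regularizers and a single argmax. Theorem 2 concerns $\ell_0$ penalties, allows any number of adaptive acceptances, and identifies the optimal error.

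**Techniques.** Poisson races are a standard view of the Gumbel-max trick [3]. Gamma pivots appear in size estimation [9] and Bernoulli mean estimation [10]. Log-uniform priors are the classical least favorable priors for scale families; see, e.g., [11]. Our mean-budget design borrows the idea of a sequential test with a curved boundary [15].

## 6 Discussion

*Vocabulary size.* The upper bounds hold for every $V$. The lower bounds let $V\to\infty$ with $p$ nearly uniform, and their proof converges only logarithmically in $V$. Peaked distributions may be much easier. We have run no experiments.

*Mean budgets at a fixed penalty.* Theorems 1 and 3 give mean cost $O(1/\varepsilon)$ whenever $\varepsilon\ge2\tau$. The matching lower bound is proved only in the limit $\lambda\to0$. The analogue of Theorem 4 for mean budgets remains open.

## Appendix A. Proof of the accuracy bound in Theorem 1

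### A.1 Reduction to convex costs

**Lemma A.1.** *Each $c_j$ is continuous with $c_j(0)=0$. On $(0,\infty)$, the derivative $c_j'$ is continuous and increases strictly to $\infty$, and $c_i'<c_j'$ for $i<j$. Problem (1) has the same minimizers as $\sum_jc_j(q_j)+\lambda\|q\|_0$. Each minimizer is supported on an initial segment of $A$.*

*Proof.* In the primal case, the properties of $c_j$ are immediate, and the two objectives differ by a constant.

In the dual case,
$$c_j'(y)=y\phi''(y)\Big(1-\frac{p_j}y\Big)\ \ (y\ge p_j),\qquad c_j'(y)=-\frac{2\phi(p_j)}{p_j}\Big(1-\frac y{p_j}\Big)\ \ (y\le p_j).$$
The stated properties follow because $y\phi''(y)$ and $\phi(y)/y$ are positive and increasing.

Up to a constant, the true dual cost of token $j$ is $\psi(y)-p_j\phi'(y)$. Like $c_j$, it decreases strictly before $p_j$ and increases strictly afterwards. If $0<q_j<p_j$, then some $q_i>p_i$, and moving a little mass from $i$ to $j$ improves both objectives. Hence every minimizer of either objective has $q_j\in\{0\}\cup[p_j,1]$ for all $j$. On such vectors the objectives differ by a constant.

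Finally, $c_i(y)<c_j(y)$ for $i<j$ and $y>0$. Moving all the mass of $j$ to an unused allowed token $i<j$ would therefore lower the cost. ∎

Let $c_j^*(s)=\max_{y\ge0}\{sy-c_j(y)\}$, with maximizer $Q_j(s)$. Both functions are continuous, rise from $0$ to $\infty$, and increase strictly where they are positive. Let $t_j$ solve $c_j^*(t_j)=\lambda$. Then $t_j=\min_y(c_j(y)+\lambda)/y$, and
$$\tau_j=Q_j(t_j),\qquad t_j=c_j'(\tau_j),\qquad Q_1\ge Q_2\ge\cdots,\qquad t_1<t_2<\cdots .$$

### A.2 Laying out the tickets on a line

Fix $A$, and relabel its tokens as $1,\dots,|A|$ in their original order. Let $\mu$ be counting measure times Lebesgue measure on $\Omega=A\times(0,\infty)$. Order $\Omega$ lexicographically by $(c_j'(\max\{x,\tau_j\}),\,j,\,x)$. Let $M(\omega)<\infty$ be the measure of the set of points preceding $\omega$, and put
$$y_j=\int_0^\infty\mathbf 1\{M(j,x)\le1\}\,dx .$$

**Lemma A.2.** *The map $M$ sends $\mu$ to Lebesgue measure on $(0,\infty)$. If $g$ is the density of $\Gamma_L/R$, then $P^A_j=\int g(M(j,x))\,dx$. Consequently, $y$ is a probability vector and $\mathrm I_f(y\|P^A)\le\mathrm I_f(U\|\Gamma_L/R)$.*

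*Proof.* Given $(L,R)=(l,r)$, the sampler returns the owner of the $l$-th point of a Poisson process on $\Omega$ with intensity $r\mu$. Keeping only $l$ tickets per token does not affect this point. By the Mecke equation [13, Theorem 4.1], its density with respect to $\mu$ is
$$r\,e^{-rM}(rM)^{l-1}/(l-1)! .$$
Averaging over the design gives the formula for $P^A$. Taking $l=1$ gives $\int e^{-rM}d\mu=1/r$ for all $r>0$, so the first claim follows from uniqueness of Laplace transforms.

Thus the densities $\mathbf 1\{M\le1\}$ and $g(M)$ on $\Omega$ have divergence $\mathrm I_f(U\|\Gamma_L/R)$. Apply data processing to $(j,x)\mapsto j$. ∎

### A.3 Rounding

**Lemma A.3.** *Let $q=q^A$ have support size $k$.*

1. *We have $\mathrm{TV}(q,y)\le\tau$.*
2. *If $\tau\le1$, the output law $P^\circ$ of the design $(1,1)$ satisfies $\max\{q_j,y_j\}\le2e^2P_j^\circ$.*
3. *In the primal case, $k\le1+1/\tau$.*

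*Proof.* Let $\Lambda(i)$ be the minimum of $\sum_{j\le i}c_j(x_j)$ over $x\in\Delta_i$. By Lagrange duality,
$$\Lambda(i)=\max_sW_i(s),\qquad W_i(s)=s-\sum_{j\le i}c_j^*(s).$$
The maximizer $\nu_i$ solves $\sum_{j\le i}Q_j(\nu_i)=1$, and $q_j=Q_j(\nu_k)$ for $j\le k$. Optimality of $k$ gives
$$\lambda\le\Lambda(k-1)-\Lambda(k)\le W_{k-1}(\nu_{k-1})-W_k(\nu_{k-1})=c_k^*(\nu_{k-1})\qquad(k>1),$$
$$\lambda\ge\Lambda(k)-\Lambda(k+1)\ge W_k(\nu_{k+1})-W_{k+1}(\nu_{k+1})=c_{k+1}^*(\nu_{k+1})\qquad(k<|A|).$$
Hence $t_k\le\nu_{k-1}$ and $t_{k+1}\ge\nu_{k+1}$, so
$$\sum_{j<k}Q_j(t_k)\le1,\qquad\qquad\sum_{j\le k+1}Q_j(t_{k+1})\ge1\quad(k<|A|).\tag{2}$$
Since $Q_j(t_k)\ge\tau_k$ for $j<k$, the first inequality proves part 3.

Let $s$ be the point of $[t_k,t_{k+1}]$ nearest to $\nu_k$, taking $t_{k+1}=\infty$ if $k=|A|$. Put $z_j=Q_j(s)$ for $j\le k$ and $z_j=0$ otherwise, and let $m=\sum_jz_j$. There are three cases, in which we use (2).

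- If $s=\nu_k$, then $z=q$.
- If $s=t_k>\nu_k$, then $z\ge q$ and $1\le m\le1+\tau_k$.
- If $s=t_{k+1}<\nu_k$, then $z\le q$ and $1-\tau_{k+1}\le m\le1$. For $j\le k$, we get $q_j\le z_j+\tau_{k+1}\le2z_j$.

In every case, $q\le2z$ and $\|q-z\|_1=|1-m|$.

We claim that $|1-m|\le\tau$. This is immediate in the primal case. In the dual case, $Q_j(0)=p_j$ implies $\nu_i\ge0$ for all $i$. So in the last two cases, the token $b$ with $s=t_b$ has $t_b\ge0$, and hence $\tau_b\ge p_b$. Now
$$\lambda=\tau_b\psi'(\tau_b)-\psi(\tau_b)-p_b\big[\tau_b\phi''(\tau_b)-\phi'(\tau_b)\big].$$
As a function of $p_b\in[0,\tau_b]$, the right side is affine, with endpoint values $\tau_b\psi'(\tau_b)-\psi(\tau_b)$ and $\phi(\tau_b)$. One of these is at most $\lambda$, so $\tau_b\le\tau$. This proves the claim.

For $j\le k$, the point $(j,x)$ has price at most $s$ exactly when $x\le z_j$. Points with $j>k$ have price at least $s$ and lose ties. Thus $\{(j,x):x\le z_j\}$ is an initial segment of $\Omega$, and it equals $\{M\le m\}$ up to a null set. It follows that $\|y-z\|_1=|1-m|$, which proves part 1.

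If $\tau\le1$, then $m\le2$. Therefore $P_j^\circ=\int e^{-M(j,x)}dx\ge e^{-2}\max\{y_j,z_j\}$, which proves part 2. ∎

Each accepted token owns one of the first $L$ allowed tickets, so $N\le L$. Lemma A.2, Lemma A.3(1) and the triangle inequality now give Theorem 1. ∎

## Appendix B. A lower bound for all adaptive samplers

Let $u_i$ be the uniform law on $\{1,\dots,i\}$. The function $x\mapsto x\psi(1/x)+\lambda x$ is strictly convex, with minimum at $1/\tau_0$. From now on, $k$ denotes its least minimizer over the positive integers. Then $k>1/\tau_0-1$, and the only other possible integer minimizer is $k+1$.

**Lemma B.1.** *Fix $\lambda$, $f$ and a budget. There are a mixture $\bar u$ of $u_k$ and $u_{k+1}$, and a random triple $(H,L,S)$ independent of $(\Gamma_i)$, such that*
$$\mathrm{Err}_f(\ell,\lambda)\ge\mathrm I_f(\bar u\,\|\,J),\qquad J=H+\mathrm{Poisson}(S\,\Gamma_L).$$
*Here $1\le H\le L$ are integers, $L$ obeys the budget, and $S\in[0,\infty]$, with $J=\infty$ when $S=\infty$.*

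*Proof.* **Step 1: The input.** For each $V$, choose $p$ so close to uniform that the objective in (1) equals
$$\text{const}+\sum_j\psi(q_j)+\lambda\|q\|_0+o(1)$$
uniformly on $\Delta_V$ as $V\to\infty$. In the primal case, it suffices that $|\phi'(p_j)-\phi'(1/V)|\le1/V$ for all $j$. In the dual case, it suffices that $p_1\le2/V$, because for every $\eta\in(0,1)$,
$$0\le\sum_jp_j\phi'(q_j)\le\phi'(\eta)+\frac{2\phi'(1)}{\eta V}.$$

A vector with support size $i$ has $\sum_j\psi(q_j)\ge i\psi(1/i)$, with equality only if it is uniform on its support. So for large $V$ and every mask with $|A|\ge k$, the decoder has support size $k$ or $k+1$. By compactness and Lemma A.1, the rank within $A$ of a draw from $q^A$ has law within $o(1)$ of $u_k$ or $u_{k+1}$, uniformly over these masks.

**Step 2: The mask.** Take a sampler whose error on this $p$ is at most $\mathrm{Err}_f+1/V$. Draw $(\rho,A)$, with $\rho\in(0,1)$ and $A\neq\emptyset$, from the density
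$$h_V^{-1}\,\rho^{|A|-1}(1-\rho)^{V-|A|},\qquad h_V=\sum_{n=1}^V\frac1n .$$
Then $\Pr(|A|=n)=1/(nh_V)$, so $\Pr(|A|<k)\to0$.

Let $J_V$ be the rank within $A$ of the sampler's output, and let $J_V^*$ be that of a draw from $q^A$. Joint convexity gives
$$\mathrm I_f(J_V^*\,\|\,J_V)\le\mathrm{Err}_f+1/V.\tag{3}$$
Along a subsequence, $J_V^*$ converges in law to a mixture $\bar u$ of $u_k$ and $u_{k+1}$.

**Step 3: The posterior.** Given its internal randomness, the sampler is a binary decision tree, which we may assume never repeats a query. Consider a leaf with $L\ge1$ acceptances and $b$ rejections. It is reached with probability
$$h_V^{-1}\int_0^1\rho^{L-1}(1-\rho)^b\,d\rho\le h_V^{-1}.$$
Given the leaf, $\rho\sim\mathrm{Beta}(L,b+1)$. Given also $\rho$, the unqueried tokens are allowed independently with probability $\rho$. Hence
$$J_V=H+\mathrm{Binomial}(a,\rho),$$
where $H$ is the rank of the output among the accepted tokens, and $a$ counts the unqueried tokens that are more probable than the output.

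**Step 4: The limit.** A binary tree has at most $2^n$ leaves of depth at most $n$, so $L+b\to\infty$ in probability. Since $\mathbb EL\le\ell$, the variable $L$ is tight, and $b\to\infty$ in probability.

We use the bound $\mathrm{TV}(\mathrm{Binomial}(a,\rho),\mathrm{Poisson}(a\rho))\le\rho$ from [14]. Its posterior mean is $L/(L+b+1)$. Also, for fixed $L$, the density of $(b+1)\rho$ converges pointwise to that of $\Gamma_L$ as $b\to\infty$, and hence in total variation. Both estimates are uniform in $a$. Therefore $J_V$ is within $o(1)$ in total variation of $H+\mathrm{Poisson}(S\Gamma_L)$, where $S=a/(b+1)$.

Pass to a subsequence on which $(H,L,S)$ converges in law on $\mathbb N^2\times[0,\infty]$. The limiting $L$ obeys the budget, by Fatou's lemma in the mean case. The law of $H+\mathrm{Poisson}(S\Gamma_L)$ on $\mathbb N\cup\{\infty\}$ is weakly continuous in $(H,L,S)$. Lower semicontinuity applied to (3) finishes the proof. ∎

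## Appendix C. Proof of universality in Theorem 2

**Upper bound.** Take an admissible design, and with probability $\eta\in(0,1)$ replace it by $(1,1)$. The result is admissible. Let $P$ be its output law on a mask $A$.

For $\tau\le1$, Lemma A.3(2) bounds the ratios $q_j/P_j$ and $y_j/P_j$ by $2e^2/\eta$. Let $w$ be a concave nondecreasing modulus of continuity of $f$ on $[0,2e^2/\eta]$. By Jensen's inequality and Lemma A.3(1),
$$|\mathrm I_f(q\|P)-\mathrm I_f(y\|P)|\le\sum_{j\in A}P_j\,w\!\left(\frac{|q_j-y_j|}{P_j}\right)\le w(2\tau).$$
Lemma A.2 and convexity then give
$$\mathrm{Err}_f(\ell,\lambda)\le(1-\eta)\,\mathrm I_f(U\|\Gamma_L/R)+\eta\,\mathrm I_f(U\|\Gamma_1)+w(2\tau).$$
The quantity $\mathrm I_f(U\|\Gamma_1)$ is finite. Let $\lambda\to0$, then $\eta\to0$, and minimize over designs.

**Lower bound.** Apply Lemma B.1 along a sequence $\lambda\to0$ that attains $\liminf\mathrm{Err}_f$. Then $k\to\infty$, and a draw from $\bar u$ divided by $k$ converges in law to $U$.

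Along a subsequence, $(L,S/k)$ converges in law to a pair $(L',S')$ with $S'\in[0,\infty]$ and $L'$ obeying the budget. Since $H\le L$, we have $H/k\to0$ in probability. Moreover, $\mathrm{Poisson}(kz_k)/k\to z$ in probability whenever $z_k\to z\in[0,\infty]$. Thus $J/k$ converges in law to $S'\Gamma_{L'}$, and
$$\liminf_{\lambda\downarrow0}\mathrm{Err}_f(\ell,\lambda)\ge\mathrm I_f(U\,\|\,S'\Gamma_{L'}).$$

Replace $S'$ by $1$ on the event $S'\in\{0,\infty\}$. This applies a Markov kernel that moves only the atoms at $0$ and $\infty$. The kernel fixes the law of $U$, so the divergence does not increase. Now $(L',1/S')$ is an admissible design, and the divergence is at least $\delta_f(\ell)$. ∎

## Appendix D. Proofs of the rates and constants

### D.1 Hard budgets

**Lemma D.1.** *Under a hard budget $\ell\le k/36$, we have $\mathrm{Err}_{\mathrm{TV}}(\ell,\lambda)\ge1/(37\sqrt\ell)$.*

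*Proof.* Take $\bar u$ and $J$ from Lemma B.1. Let $d=\lfloor k/(6\sqrt\ell)\rfloor$, so that $6\le d\le k/6$. Put
$$B_0=\{k-d+2,\dots,k\},\qquad B_\pm=B_0\pm d .$$
Then $\bar u(B_+)=0$, and $\bar u(B_0)=\bar u(B_-)=:\beta$. Since $d-1\ge k/(9\sqrt\ell)$ and $k\ge36$,
$$\beta\ge\frac{d-1}{k+1}\ge\frac4{37\sqrt\ell}.$$

Given $(H,L,S)$ with $0<S<\infty$, the law of $J$ is a shifted negative binomial:
$$\pi(j)\propto\Big(\frac S{1+S}\Big)^{j}\ \prod_{i=1}^{L-1}(j-H+i),\qquad j\ge H .$$
For $j\in B_0$ we have $j-H>k/2$, so
$$\frac{\pi(j-d)\,\pi(j+d)}{\pi(j)^2}=\prod_{i=1}^{L-1}\Big(1-\frac{d^2}{(j-H+i)^2}\Big)\ge1-\frac{4\ell d^2}{k^2}\ge\frac89 .$$
If $S\in\{0,\infty\}$, then $\pi$ vanishes on $B_0$. Cauchy–Schwarz over $j$ and $(H,L,S)$ gives
$$\Pr(J\in B_0)^2\le\tfrac98\Pr(J\in B_-)\Pr(J\in B_+).$$
If $\mathrm{TV}(\bar u,J)\le\beta/4$, this implies $(3/4)^2\le\frac98\cdot\frac54\cdot\frac14$, which is false. ∎

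*Proof of Theorem 3(1).* The lower bound follows from Lemma D.1 and Theorem 2.

For the upper bound, take $R=\ell$ and $L$ uniform on $\{1,\dots,\ell\}$. The density of $\Gamma_L/R$ at $m$ is $\Pr(\mathrm{Poisson}(\ell m)<\ell)=\Pr(\Gamma_\ell>\ell m)$. This is at most $1$, so its distance from $U$ is its mass beyond $1$:
$$\mathbb E\,(\Gamma_\ell/\ell-1)_+=\frac{\ell^\ell e^{-\ell}}{\ell!}\le\frac1{\sqrt{2\pi\ell}}.\qquad∎$$

*Proof of Theorem 4.* Since $k\ge1/(2\tau)$, Lemma D.1 gives the lower bound.

By Lemma A.3(3), the first $\lfloor1+1/\tau\rfloor$ allowed tokens determine $q^A$. Scanning in order of probability therefore gives an exact sample with at most $2/\tau$ acceptances. If $\varepsilon<2\tau$, this is also $O(\varepsilon^{-2})$. If $\varepsilon\ge2\tau$, apply Theorem 1 to the design above with $\ell=\lceil2/(\pi\varepsilon^2)\rceil$. ∎

*Proof of Corollary 5.* For nearly uniform $p$, the conclusion of Step 1 of Lemma B.1 holds with the given $k$. The remaining steps and Lemma D.1 use nothing else about the decoder, so the lower bound follows.

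Scanning gives an exact sample with $k$ acceptances. For $\ell<k$, mark each token independently with probability $\ell/k$. Scan the marked tokens in order until $\ell$ are accepted, and discard all tokens after that point. Discard none if fewer than $\ell$ are accepted. Then run the lazy Gumbel-max sampler on the remaining tokens, using at most one more acceptance.

Pad $A$ with infinitely many tokens of probability zero. The output is a top-$K$ sample, where $K$ is negative binomial with mean $k$ and variance at most $k^2/\ell$. Because the probabilities are sorted, the top-$K$ and top-$k$ laws differ by at most $|K-k|/k$ in total variation. The error is therefore at most $1/\sqrt\ell$. ∎

### D.2 Mean budgets

*Proof of Theorem 3(2), lower bound.* Let $X=\Gamma_L/R$ with $\mathbb EL\le\ell$, and let $\delta=\mathrm{TV}(U,X)>0$. We may assume $\delta\le1/10$. Choose $t$ with $1-e^{-t}=5\delta$, so that $t\le7\delta$.

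Write $\mathsf H^2=\int(\sqrt{g_1}-\sqrt{g_2})^2$ for the squared Hellinger distance. Direct integration gives
$$\mathsf H^2(\Gamma_l,e^t\Gamma_l)=2\big(1-\cosh(t/2)^{-l}\big)\le lt^2/4 .$$
By scale invariance and joint convexity, $\mathsf H^2(X,e^tX)\le\ell t^2/4$.

The interval $(1,e^t]$ has probability at most $\delta$ under $X$, and at least $5\delta-\delta$ under $e^tX$. By data processing,
$$\delta=(\sqrt{4\delta}-\sqrt\delta)^2\le\ell t^2/4\le49\,\ell\delta^2/4 .$$
Hence $\delta\ge1/(13\ell)$. ∎

*Proof of Theorem 3(2), upper bound.* Fix $n\ge1$, and set $\Gamma_0=Z_0=0$. For $1\le i\le n$, put
$$n_i=\big(4^i-(n-i)2^i\big)_+,\qquad Z_i=\max_{1\le h\le i}4^{-h}\,\Gamma_{n_h},\qquad Z=Z_n .$$
Since $n_n=4^n$, we have $\mathbb EZ\ge1$. So $g(m)=\Pr(Z>m)/\mathbb EZ$ is a density bounded by $1$.

**The density comes from a design.** Let $\mathcal N(t)$ count the points $\Gamma_l\le t$ with $l\ge1$. Then $Z>m$ exactly when $\mathcal N(4^im)<n_i$ for some $i$. Split this event according to the first such $i$ and the value $l=\mathcal N(4^im)+1\le4^i$.

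Given $\mathcal N(4^im)$, the points are independent and uniform on $[0,4^im]$. So the conditional probability $\kappa_{i,l}$ that no earlier index qualifies does not depend on $m$. Therefore
$$\Pr(Z>m)=\sum_{i=1}^n\sum_{l=1}^{n_i}\kappa_{i,l}\,\Pr\big(\mathrm{Poisson}(4^im)=l-1\big).$$
As a function of $m$, each summand is a nonnegative multiple of the density of $\Gamma_l/4^i$. Hence $g$ is the density of $\Gamma_L/R$ for a design with $L\le R$ and
$$\Pr(R=4^i)=(\mathbb EZ_i-\mathbb EZ_{i-1})/\mathbb EZ .$$

**Error.** Put $\theta=2^{-i}$. We have $x_+\le e^{\theta x-1}/\theta$ and $\mathbb Ee^{\theta\Gamma_l}\le e^{l(\theta+\theta^2)}$. These give $\mathbb E(\Gamma_{n_i}-4^i)_+\le2^ie^{-(n-i)}$, a bound that is trivial if $n_i=0$. Since $g\le1$,
$$\mathrm{TV}(U,\Gamma_L/R)=\int_1^\infty g\le\mathbb E(Z-1)_+\le2^{-n}\sum_{h\ge0}(2/e)^h\le4\cdot2^{-n}.$$

**Cost.** We have $\mathbb EZ_i\le1+4\cdot2^{-n}$ and $\mathbb EZ_{i-1}\ge1-(n-i+1)2^{1-i}$. Thus
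$$\mathbb EL\le\sum_{i=1}^n4^i\big(4\cdot2^{-n}+(n-i+1)2^{1-i}\big)\le\Big(\frac{16}3+8\Big)2^n<14\cdot2^n .$$

For $\ell\ge28$, take the largest $n$ with $14\cdot2^n\le\ell$. The error is then at most $112/\ell$. For $\ell<28$, that bound is trivial. ∎

### D.3 One acceptance

*Proof of Theorem 3(3).* Under either budget $L=1$, so $\Gamma_L/R$ is a mixture of exponentials.

**Total variation.** Put $s=(\ln r_*)/r_*=r_*e^{-r_*}$. An exponential of rate $r$ gives the interval $(s,1]$ probability $e^{-rs}-e^{-r}$. This is maximized at its only critical point, where $se^{-rs}=e^{-r}$, namely at $r=r_*$. Every mixture is therefore at distance at least
$$(1-s)-(1/r_*-e^{-r_*})$$
from $U$, which is the stated value. Equality holds for $R=r_*$, because $(s,1]$ is exactly the set where the uniform density exceeds $r_*e^{-r_*m}$.

**KL divergence.** For $g_2(m)=2e^{-2m}$, we have $-\int_0^1\ln g_2=1-\ln2$. For $r>0$, put $u=r/2-1$. Then
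$$\int_0^1\frac{re^{-rm}}{g_2(m)}\,dm=\frac{(\tanh u)/u+\tanh u}{1+\tanh u}\le1,$$
with value $1$ at $u=0$. For any mixture $g$, Jensen's inequality gives
$$\int_0^1\ln(g/g_2)\le\ln\int_0^1g/g_2\le0 .$$
Hence $-\int_0^1\ln g\ge1-\ln2$. ∎
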